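# The Compute-Optimal Frontier of Sparse Inference: Θ(NK) Operations at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are usually understood to trade accuracy for cheap inference. We determine the best such trade-off over all feedforward architectures. Suppose that $K$ of $N$ features are active, with $K$ polynomial in $N$, and that a Gaussian dictionary superposes them in $M\gtrsim K\log N$ dimensions. We prove that an encoder needs $\Omega(NK)$ operations to reach any fixed positive correlation with the true code, however it was trained. We then build an encoder that uses $O(NK)$ operations and returns the exact support, with inverse-polynomial error in the values. Closing the amortisation gap therefore costs only a constant factor more than the crudest useful inference, and less than one pass of a dense SAE. We also find the sharp memory requirement, $\log_2(N/K)$ bits for each of $NK$ parameters. Finally, at the compressed sensing dimension, a mixture of experts needs exponentially many experts in $K$ to save more than a constant factor, even with a perfect router.

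## 1 Introduction

Sparse autoencoders are a standard tool for reading features out of neural activations (Bricken et al., 2023; Gao et al., 2024). They are run on very many inputs with very large dictionaries, so the cost of a single inference matters. Their encoder is one matrix multiplication followed by a nonlinearity.

O'Neill, Gumran and Klindt (2025) proved that this encoder cannot recover all sparse codes, even when compressed sensing can. They compared four inference methods by plotting accuracy against floating-point operations (FLOPs), and found that modest extra compute buys considerable accuracy. Such a comparison ranks the methods tried, but it does not locate the optimum. How many operations does the best possible encoder need, and how quickly does that number grow with the required accuracy?

We answer both questions for their distribution of codes and a random dictionary. The optimal cost is of order $NK$. It does not depend on the activation dimension, and it stays the same, up to constants, from weak correlation to essentially exact recovery. The lower bound places no restriction on depth, wiring or training, and it uses no complexity assumption. We also identify the number of bits an accurate encoder must store, with its leading constant, and we limit what can be gained by routing inputs to smaller experts.

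## 2 Background and Related Work

### 2.1 Superposition and Sparse Autoencoders

Under the superposition hypothesis, an activation $x\in\mathbb R^M$ has the form $Ds$, where $s\in\mathbb R^N$ is sparse and $N>M$ (Elhage et al., 2022). Sparse inference is the task of computing $s$ from $x$. A dense SAE with at least $N$ latents spends at least $MN$ operations on it. Switch SAEs lower this cost by sending each input to a small expert (Mudide et al., 2025). Expander SAEs save parameters by making the dictionary itself sparse (Mendoza-Smith, 2026).

### 2.2 Limits of Particular Encoders

Existing impossibility results concern specific architectures. Besides the theorem of O'Neill et al., Garg, Kleinberg and Peng (2026) show that a linear readout of all $K$-sparse codes needs $M$ nearly quadratic in $K$. Bamberger, Heckel and Krahmer (2023) rule out one hidden ReLU layer with a linear output when the codes are unbounded. Barin-Pacela et al. (2026) find empirically that the SAE gap persists well inside the recoverable regime. These results leave open whether a different architecture could be much cheaper.

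### 2.3 The Cost of Compressed Sensing

Iterative hard thresholding (Blumensath and Davies, 2009), run on $O(K\log N)$ rows of a Gaussian dictionary, reaches inverse-polynomial error in $O(NK\log^2N)$ operations. Far faster recovery is possible when the dictionary can be designed (Gilbert et al., 2012). In interpretability, however, the model under study chooses the dictionary. For a Gaussian dictionary, we know of no earlier lower bound for general encoders beyond the cost of writing the output.

### 2.4 Lower Bounds on Parameters and Memory

Adler and Shavit (2024) use counting to bound the parameters needed for families of Boolean tasks in superposition. Alon and Klartag (2017) show that storing all inner products of $N$ high-dimensional unit vectors to accuracy $\varepsilon$ takes order $N\varepsilon^{-2}\log N$ bits. At $\varepsilon=K^{-1/2}$, this has the same order as our memory bound. Andoni, Indyk and Pătraşcu (2006) prove that approximate nearest-neighbour search with few memory probes needs very large space, which parallels our result on experts.

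These are worst-case results for other tasks. An encoder need not estimate any prescribed inner product, and ours is only asked to be weakly correlated with the truth on random inputs.

## 3 Methods

We state the main theorem first, then give the precise data model, computational model and accuracy measure.

### 3.1 Theory: The Cost of Sparse Inference

**Theorem 3.1 (Compute-optimal frontier).** *Fix $\gamma\in(0,1/2)$, $\beta\in(0,1)$ and $a\ge1$. There are $c,C>0$ such that the following holds for all large $N$. Suppose*
$$N^\gamma\le K\le N^{1-\gamma},\qquad CK\log N\le M\le N.$$
*With probability at least $1-N^{-a}$ over the Gaussian dictionary $D$:*

1. *Every circuit $f$ with $\Pr_s[\cos(f(Ds),s)\ge\beta]\ge\beta$ has size at least $cNK$.*
2. *Some circuit $f$ of size at most $CNK$ satisfies $\operatorname{supp}f(Ds)=\operatorname{supp}s$ and $\|f(Ds)-s\|\le N^{-a}$, with probability at least $1-N^{-a}$ over $s$.*

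Part 1 is proved in Appendix A. An encoder fixed before $D$ is drawn names a constant fraction of the active features with probability only $e^{-\Omega(K\log N)}$. We show that a random dictionary tests it as severely as $N$ independent inputs would. Its chance of performing well is therefore $e^{-\Omega(NK\log N)}$, and there are too few small circuits for any of them to succeed.

Part 2 is proved in Appendix B. The circuit finds features in decreasing order of magnitude. Early rounds use many rows of $D$ at low precision. Later rounds need more precision but fewer rows, because few features remain to be found. In total it stores $O(K\log N)$ bits per feature and processes about $\log N$ of them per operation.

### 3.2 Synthetic Data

As in O'Neill et al., the code $s$ has exactly $K$ non-zero entries, which are independent standard normals. Its support $S$ is uniform among the $K$-subsets of $[N]$. The dictionary $D\in\mathbb R^{M\times N}$ has independent standard normal entries and is independent of $s$. Dividing it by $\sqrt M$ would give columns of nearly unit length. The encoder observes $x=Ds$.

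We write $u=s/\|s\|$. The norm $\|s\|$ is independent of $S$, and $\mathbb E\,uu^\top=I/N$. Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural.

### 3.3 Sparse Encoding Schemes

An *encoder* is a measurable map $f:\mathbb R^M\to\mathbb R^N$. We consider three families. In each, the encoder may be chosen with full knowledge of $D$ and unlimited training time.

1. **Circuits.** Each gate is an integer constant of magnitude at most $N$, or applies an operation to at most two inputs or earlier gates. Operations come from any fixed finite list containing $+,-,\times,\div$ and the comparison $\mathbf 1[y>z]$. Arithmetic is exact, and division by zero returns zero. Each output is a designated gate. The *size* is the number of gates.
2. **$B$-bit encoders.** The encoder belongs to an arbitrary class of at most $2^B$ maps, fixed before $D$ is drawn. Its running time is unrestricted.
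3. **Real-weight networks.** These are feedforward networks of depth $L$ with $W$ unrestricted real parameters. Each unit has a bias and applies the identity, a ReLU, or a JumpReLU with a learned threshold. Skip connections are allowed.

A rational weight with $O(\log N)$ bits costs $O(1)$ gates, so circuit size measures FLOPs at this precision. Circuits include SAEs, MLP encoders, factorised encoders, and any fixed number of sparse coding or inference-time optimisation steps.

### 3.4 Measuring the Quality of the Encoder

We use cosine similarity, the criterion of O'Neill et al. for known codes, with $\cos(0,s)=0$. For a fixed dictionary, let
$$\operatorname{Acc}_\beta(f)=\Pr_s[\cos(f(Ds),s)\ge\beta].$$
Permuting the outputs of a circuit is free, so the lower bounds also hold after the best matching of latents to features.

For $g\sim\mathcal N(0,1)$, define $t_\beta>0$ by $\mathbb E[g^2\mathbf 1(|g|>t_\beta)]=\beta^2$, and set
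$$\alpha(\beta)=\Pr(|g|>t_\beta).$$
For large $K$, this is the smallest fraction of active features that can carry a fraction $\beta^2$ of the energy. It is positive, and it tends to $1$ as $\beta\to1$.

## 4 Memory and Conditional Computation

### 4.1 How Much an Encoder Must Store

**Theorem 4.1 (Sharp memory threshold).** *Let $K\to\infty$ and $N/K\to\infty$, and put $B_*=NK\log_2(N/K)$.*

1. *Fix $\beta\in(0,1)$. For any $M$ and any class of $B$-bit encoders, with probability at least $1-2^{-N}$ every member satisfies*
$$\operatorname{Acc}_\beta(f)\le\frac{B}{\alpha(\beta)B_*}+o(1).$$
2. *If $M\ge K\log(N/K)$, there is a class with $B=(1+o(1))B_*$ that, with probability $1-o(1)$, contains an encoder with $\|f(Ds)-s\|=o(\|s\|)$ on a $1-o(1)$ fraction of codes.*

Vanishing error thus takes $(1+o(1))B_*$ bits. Per feature, the encoder must store as many bits as it takes to name an entire support. Extra activation dimensions do not lower this requirement. The proof is in Appendix A.

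### 4.2 Mixtures of Experts and Real Weights

A memory bound does not by itself limit a model that stores many parameters and uses few on each input. It also leaves open what infinitely precise weights can do. The next theorem addresses both.

**Theorem 4.2 (Small encoders almost never succeed).** *Fix $\gamma\in(0,1/2)$ and $\beta\in(0,1)$. There is $c>0$ such that the following holds for all large $N$. Suppose*
$$N^\gamma\le K\le N^{1-\gamma},\qquad 1\le A\le cK,\qquad M\le\min(N,AK\log N).$$
*With probability at least $1-3e^{-cK/A}$ over $D$, every circuit of size at most $cNK/A$, and every real-weight network with $WL\le cNK/A$, satisfies*
$$\operatorname{Acc}_\beta(f)\le e^{-cK/A}.$$
*In particular, a model that routes each input to one of $E$ such encoders succeeds with probability at most $Ee^{-cK/A}$, whatever the router.*

The compressed sensing regime corresponds to constant $A$. There, a saving beyond a constant factor requires $e^{\Omega(K)}$ experts, even if the router knows $s$ and costs nothing. For layered routing, $E$ counts the possible execution paths. Appendix C proves the theorem and shows that the order $K$ in this exponent is optimal.

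## 5 Discussion

In this model, the amortisation gap is not a necessary price of efficient inference. A dense SAE spends at least $MN$ operations and retains a gap. Theorem 3.1 recovers the code with fewer operations, by a factor of order $M/K\gtrsim\log N$. This supports the observation of O'Neill et al. that large gains in accuracy need little extra compute.

The lower bounds also constrain efforts to make encoders cheaper. Pruning, low-rank factors and fast transforms cannot take the cost below order $NK$ for a generic dictionary. At the compressed sensing dimension, neither can a subexponential number of experts. Larger savings on real activations must exploit structure that our model lacks, such as clustered directions, correlated features or unequal frequencies.

**Limitations.** We assume a Gaussian dictionary, uniform supports and no noise, and we do not count the cost of learning the dictionary. The matching operation counts require $K$ polynomial in $N$, although Theorem 4.1 does not. Our circuit has unoptimised constants and irregular wiring, so we make no claim about speed on hardware. The bound for unrestricted real weights loses a factor of the depth, and Theorem 4.2 weakens as $M/(K\log N)$ grows. Finally, we do not bound the running time of algorithms with unrestricted adaptive memory access, or of algorithms that share work across a batch.

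## Appendix A: Memory Threshold and Circuit Lower Bound

> **Approach:** Show that an accurate estimate names many active features. Bound the chance that a fixed encoder does this often, then count encoders as in Shannon's classical circuit argument.

### A.1 Accurate estimates name many features

Fix $\beta\in(0,1)$ and $0<\alpha<\alpha(\beta)$. Put
$$e_\alpha=\alpha t_\beta^2+\mathbb E(g^2-t_\beta^2)_+=\beta^2-(\alpha(\beta)-\alpha)t_\beta^2<\beta^2,$$
and choose $\theta\in(0,\beta)$ with $(\beta-\theta)^2>e_\alpha$. Define
$$T(v)=\{j:|v_j|\ge\theta\|v\|/\sqrt K\}\quad(v\ne0),\qquad T(0)=\emptyset.$$
Say that $v$ *hits* $S$ if $|T(v)\cap S|>\alpha K$. Call $s$ *flat* if $\|u_I\|<\beta-\theta$ whenever $|I|\le\alpha K$.

**Lemma A.1.** *For some $c_0=c_0(\alpha,\beta)>0$:*

1. *The code is flat with probability at least $1-2e^{-c_0K}$.*
2. *If $s$ is flat and $\cos(v,s)\ge\beta$, then $v$ hits $S$.*
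3. *A fixed $v$ hits $S$ with probability at most $q:=2^K\big(K/(\theta^2N)\big)^{\alpha K}$.*

*Proof.* For $|I|\le\alpha K$,
$$\|s_I\|^2\le\alpha Kt_\beta^2+\sum_{j\in S}(s_j^2-t_\beta^2)_+.$$
The right side has mean $e_\alpha K$, while $\|s\|^2$ has mean $K$. Bernstein's inequality for these two sums gives (1).

Since $\|u\|_1\le\sqrt K$, we have $\cos(v,s)\le\|u_{T(v)\cap S}\|+\theta$. This gives (2).

For (3), note that $|T(v)|\le K/\theta^2$, and that $\Pr(|T\cap S|\ge k)\le\binom Kk(|T|/N)^k$ for every fixed set $T$. ∎

From now on $N/K$ is large enough that $q<1$. We have $\log(1/q)=(\alpha-o(1))K\log(N/K)$.

### A.2 A dictionary acts like $N$ independent tests

We use a Gaussian form of the Brascamp–Lieb inequality. Let $u_1,\dots,u_n\in\mathbb R^N$ be fixed unit vectors, let $\Lambda=\|\sum_iu_iu_i^\top\|$, and let $y\sim\mathcal N(0,I_M)$. For measurable $F_i:\mathbb R^M\to[0,\infty)$,
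$$\mathbb E_D\prod_iF_i(Du_i)^{1/\Lambda}\le\prod_i\big(\mathbb EF_i(y)\big)^{1/\Lambda}.\tag{1}$$
This is Theorem 1 of Chen, Dafnis and Paouris (2015) with all exponents equal to $\Lambda$. It applies because each $Du_i$ is standard Gaussian and their joint covariance is at most $\Lambda I$.

**Lemma A.2.** *For a fixed encoder $f$, let $Z_f(D)=\Pr_s[f(Ds)\text{ hits }S]$. Then $\mathbb E_D\,q^{-NZ_f(D)}\le2^N$.*

*Proof.* Let $h(s)=\Pr_y[f(\|s\|y)\text{ hits }S]$. The vector $f(\|s\|y)$ is independent of $S$, so $\mathbb Eh(s)\le q$.

Draw independent codes $s_1,s_2,\dots$, with supports $S_i$ and directions $u_i$, and condition on them. Set $F_i(y)=1/q$ if $f(\|s_i\|y)$ hits $S_i$, and $F_i(y)=1$ otherwise. Let $H_n$ count the indices $i\le n$ for which $f(Ds_i)$ hits $S_i$, and let $\Lambda_n=\|\sum_{i\le n}u_iu_i^\top\|$. By (1),
$$\mathbb E_D\,q^{-H_n/\Lambda_n}\le\exp\Big(\frac1{\Lambda_n}\sum_{i\le n}\log\big(1+h(s_i)/q\big)\Big).$$
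By the strong law and Fubini's theorem, for almost every sequence of codes we have $\Lambda_n/n\to1/N$, and $H_n/n\to Z_f(D)$ for almost every $D$. Fatou's lemma and Jensen's inequality now give
$$\mathbb E_D\,q^{-NZ_f(D)}\le\exp\big(N\,\mathbb E\log(1+h/q)\big)\le2^N.\qquad∎$$

### A.3 Proof of the lower bounds

*Proof of Theorem 4.1(1).* Apply Markov's inequality to Lemma A.2 and take a union bound over the class. With probability at least $1-2^{-N}$, every member has $q^{-NZ_f}\le2^{B+2N}$. By Lemma A.1,
$$\operatorname{Acc}_\beta(f)\le\frac{B+2N}{N\log_2(1/q)}+2e^{-c_0K}.$$
Insert the estimate for $q$, and let $\alpha$ increase to $\alpha(\beta)$ sufficiently slowly. ∎

*Proof of Theorem 3.1(1).* Suppose $M\le N$. In a circuit of size at most $G\le N^2$, each gate and each output has $N^{O(1)}$ possible descriptions. These circuits therefore form a class with
$$B=O((G+N)\log N).\tag{2}$$
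Since $B_*\ge\gamma NK\log_2N$, taking $G=cNK$ with $c$ small gives $\operatorname{Acc}_\beta(f)<\beta$ for all of them. ∎

### A.4 Attaining the threshold

*Proof of Theorem 4.1(2).* Write $\ell=\log(N/K)$ and $\delta=1/\log\ell$. Let $G$ consist of the first
$$m=\lceil(1+\sqrt\delta)K\ell/\log\ell\rceil$$
rows of $D$. Eventually $m\le K\ell\le M$. Store $\widehat G$, obtained by rounding each entry to the nearest multiple of $1/\ell$.

With probability $1-o(1)$, $\|\widehat G\|_F\le3\sqrt{mN}$. Comparing volumes shows that there are at most $(C\ell)^{mN}$ such matrices. They take $(1+o(1))B_*$ bits to index.

The entries of $G-\widehat G$ are independent, centred and bounded by $1/\ell$. Apply the subgaussian operator norm bound (Vershynin, 2018, Theorem 4.4.5) to every set of $K$ columns. With probability $1-o(1)$, all $K$-sparse $v$ satisfy
$$\|Gv\|\le C\sqrt{K\ell}\,\|v\|,\qquad\|(G-\widehat G)v\|\le C\sqrt{K/\ell}\,\|v\|.\tag{3}$$

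The encoder returns a $K$-sparse $\hat s$ with $\|\hat s\|^2\le2K$ that minimises $\|Gs-\widehat G\hat s\|$. The true code is feasible with probability $1-o(1)$, and then (3) gives $\|G(\hat s-s)\|=O(K/\sqrt\ell)$.

For each support, fix a $(\sqrt K/\ell)$-net of the feasible vectors. Together these nets have at most $e^{K\ell+O(K\log\ell)}$ points. If $\|\hat s-s\|\ge\delta\sqrt K$, then by (3) some net point $s'$ satisfies
$$\|s'-s\|\ge\delta\sqrt K/2,\qquad\|G(s'-s)\|=O(K/\sqrt\ell).$$
For fixed $s$ and $s'$, the bound $\Pr(\chi_m^2\le r^2m)\le(r\sqrt e)^m$ shows that this has probability at most
$$\big(C'(\log\ell)^{3/2}/\ell\big)^m\le e^{-(1+\sqrt\delta/2)K\ell}.$$
The union bound tends to zero because $\log\ell=o(\sqrt\delta\,\ell)$. Hence $\|\hat s-s\|=o(\|s\|)$ with probability $1-o(1)$ over $(D,s)$. Markov's inequality gives the statement for a typical $D$. ∎

## Appendix B: Recovery in $O(NK)$ Operations

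> **Approach:** Alternate least squares on the features already found with a correlation test for the rest. Use fresh rows in every round, stored only as precisely as that round requires.

The alternation is that of stagewise orthogonal matching pursuit (Donoho et al., 2012). Shrinking blocks of fresh measurements appear in Gilbert et al. (2012). The scan below is the table method behind the Mailman algorithm (Liberty and Zucker, 2009).

Since $a$ is arbitrary, Markov's inequality reduces Theorem 3.1(2) to proving a failure probability of at most $N^{-a}$ jointly over $(D,s)$. Implied constants depend only on $a$ and $\gamma$. An event is *likely* if it fails with probability $O(N^{-a-2})$.

### B.1 Two subroutines

Let $w=\lfloor\log_2N\rfloor$.

**Scan.** For a fixed $\Sigma\in\{\pm1\}^{m\times N}$, the product $\Sigma^\top\rho$ costs $O(N(1+m/\log N))$ gates. Split the rows into groups of at most $w$. For each group, compute all signed sums of the corresponding entries of $\rho$, adding one entry at a time. This takes $O(2^w)=O(N)$ gates. Each column then needs one addition per group.

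**Fetch.** Partition $[N]$ into $O(N^{1-\gamma/2})$ blocks of size at most $2N^{\gamma/2}$. A given block contains at least $\kappa$ active features with probability at most $(2N^{-\gamma/2})^\kappa$. For a suitable constant $\kappa$, it is therefore likely that no block contains more than $\kappa$. Give each block $\kappa$ *slots*.

Suppose that each feature has a fixed string of $b$ bits, and that the circuit has computed the indicator of a set $J\subseteq S$. It can copy the strings of the members of $J$ into slots, with zeros in empty slots, using $O(N(1+b/\log N))$ gates:

1. Use prefix sums and comparisons to compute the indicator $e_{jk}$ that $j$ is the $k$-th member of $J$ in its block. This takes $O(N)$ gates.
2. Pack each string into $\lceil b/w\rceil$ integer constants $c_{ji}<2^w$. For each slot and each $i$, compute $\sum_je_{jk}c_{ji}$ over the block. This takes $O(N\lceil b/w\rceil)$ gates.
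3. Unpack the selected integers by comparisons and subtractions. This takes $O(N^{1-\gamma/2}b)$ gates.

The same indicators move one value per slot back to its feature index in $O(N)$ gates.

### B.2 The schedule

Set $k_0=4$ and
$$k_{r+1}=k_r+\min\{\lfloor k_r/4\rfloor,\lfloor(\log_2K)/4\rfloor\},\qquad t_r=2^{-k_r}.$$
Let $R$ be the first index with $t_R\le N^{-a-3}$. The $k_r$ grow by a factor of at least $9/8$ until they reach $\log_2K$, after which only $O(1)$ rounds remain. Thus
$$\sum_{r\le R}k_r=O(\log N),\qquad\sum_{r\le R}k_r\sqrt{t_r}=O(1).\tag{4}$$
Put $\nu_r^2=Kt_r^3+t_r^2\log N$. Since $t_{r+1}\ge\max(t_r^{5/4},t_rK^{-1/4})$,
$$\nu_r^2/t_{r+1}^2\le K\sqrt{t_r}+\sqrt K\log N.\tag{5}$$

Round $r$ uses two fresh blocks of rows, of sizes
$$n=\lceil C_1K\rceil,\qquad m_r=\big\lceil C_2(K\sqrt{t_r}+\sqrt K\log N)\log N\big\rceil,$$
where $C_1$ and $C_2$ are large constants. Their entries are stored through the quantiser
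$$Q_r(y)=\operatorname{sign}(y)\min\{t_r^2\lfloor|y|/t_r^2\rfloor,\ t_r^{-2}\}.$$
A value takes $O(k_r)$ bits in sign-magnitude form. The map $Q_r$ is odd, with $|Q_r(y)|\le|y|$ and $|y-Q_r(y)|\le t_r^2(1+y^2)$.

**Lemma B.1.** *Let $G$ be a standard Gaussian matrix with $m\ge N^{\gamma/2}$ rows, and fix vectors $v,v'$. It is likely that*
$$\|Gv+(G-Q_r(G))v'\|=O\big(\sqrt m\,(\|v\|+t_r^2\|v'\|)\big).$$

*Proof.* Write $\nu=\|v\|+t_r^2\|v'\|$. The coordinates $X_i$ of the vector are independent, and each is a sum of independent symmetric terms. The Marcinkiewicz–Zygmund inequality gives $\|X_i\|_{L^p}\le C_p\nu$ for every fixed $p\ge2$. A second application gives
$$\mathbb E\Big|\sum_i(X_i^2-\mathbb EX_i^2)\Big|^p\le C_p'\,m^{p/2}\nu^{2p}.$$
The sum therefore exceeds its mean by $m\nu^2$ with probability at most $C_p'm^{-p/2}$. Take $p\ge4(a+2)/\gamma$. ∎

### B.3 Correctness

The following properties of $s$ are likely, the third by a Chernoff bound for each $r$:

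- Every block contains at most $\kappa$ active features.
- $\|s\|^2\le2K$.
- At most $O(Kt_r+\log N)$ active features have $|s_j|<t_r$.
- Every active feature has $|s_j|\ge t_R$.

Condition on such an $s$. Starting from $J_0=\emptyset$, the circuit maintains a set $J_r\subseteq S$. For $r\ge1$, this set contains every $j$ with $|s_j|\ge t_r$. The properties above then give
$$\|s_{S\setminus J_r}\|=O(\nu_r)\qquad\text{for all }r\ge0.$$
In each step we condition on the rows used earlier, and we abbreviate $J=J_r$.

**Fitting.** Let $G$ consist of $n$ fresh rows. Fetch $\widetilde G=Q_r(G)_J$, the quantised columns indexed by $J$. Its entries are independent, centred and uniformly subgaussian, with variance in $[1/2,1]$. For large $C_1$, it is likely that its singular values lie in $[\sqrt n/2,2\sqrt n]$ (Vershynin, 2018, Theorem 4.6.1).

The observed vector $Gs$ satisfies
$$Gs-\widetilde Gs_J=G_{S\setminus J}s_{S\setminus J}+(G-Q_r(G))_Js_J.$$
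By Lemma B.1, it is likely that the minimiser of $\|Gs-\widetilde Gz\|$ lies within $O(\|s_{S\setminus J}\|+t_r^2\sqrt K)$ of $s_J$.

Run gradient descent on $\frac12\|Gs-\widetilde Gz\|^2$ from zero, with step size $1/(4n)$. Each step contracts the distance to the minimiser by a factor of at most $15/16$, so $O(\log N)$ steps bring it below $t_r^2$. Empty slots remain zero. We obtain $\hat s$ supported on $J$, with
$$\|\hat s-s\|=O\big(\|s_{S\setminus J}\|+t_r^2\sqrt K\big)=O(\nu_r).\tag{6}$$
In particular $\|\hat s\|=O(\sqrt K)$. If $J$ is empty, then $\hat s=0$ and (6) still holds.

**Detection, for $r<R$.** Let $G'$ consist of $m_r$ fresh rows, with columns $G'_j$. Fetch $Q_r(G')_J$ and form the residual $\rho=G's-Q_r(G')\hat s$. Use the scan to compute
$$y_j=\langle\operatorname{sign}G'_j,\rho\rangle/m_r\qquad(j\in[N]).$$

For $j\notin J$, write $\rho=s_jG_j'+\rho^{(j)}$. The vector $\rho^{(j)}$ is independent of $G_j'$. By Lemma B.1 and (6), it is likely that $\|\rho^{(j)}\|=O(\sqrt{m_r}\,\nu_r)$. Hoeffding's inequality for the signs then makes it likely that
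$$\Big|y_j-s_j\frac{\|G'_j\|_1}{m_r}\Big|=O\Big(\nu_r\sqrt{\frac{\log N}{m_r}}\Big).$$
The implied constant does not depend on $C_2$. By (5), the right side is at most $t_{r+1}/4$ once $C_2$ is large. It is also likely that $\|G_j'\|_1/m_r\ge3/4$, since its mean is $\sqrt{2/\pi}$.

Set
$$J_{r+1}=J\cup\{j\notin J:|y_j|>t_{r+1}/4\}.$$
No inactive feature is added. Every remaining feature with $|s_j|\ge t_{r+1}$ has $|y_j|\ge t_{r+1}/2$ and is added. This proves the invariant.

**Output.** We have $J_R=S$. By (6), the last fit has error $O(t_R^2\sqrt K)<t_R\le N^{-a}$. Every active entry has magnitude at least $t_R$, so $\operatorname{supp}\hat s=S$. We used $O(N\log N)$ likely events, so the total failure probability is $o(N^{-a})$.

### B.4 Counting operations

By (4), the number of bits fetched per feature over all rounds is
$$O\Big(\sum_r(n+m_r)k_r\Big)=O(K\log N+\sqrt K\log^3N)=O(K\log N).$$
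This also bounds the number of rows used, so $M\ge CK\log N$ suffices. All scans and fetches together cost $O(NK+NR)=O(NK)$ gates.

Gradient steps and residuals are computed on the $O(N^{1-\gamma/2})$ slots. Their total cost is $O(N^{1-\gamma/2}K\log^2N)=o(NK)$. Thresholding and writing the output cost $O(NR)$. This proves Theorem 3.1(2). ∎

## Appendix C: Experts and Real Weights

> **Approach:** An encoder with success probability $e^{-cK/A}$ occasionally succeeds on many nearly orthogonal codes at once. Without knowledge of $D$, their activations look too much like independent noise for this to be possible.

Passing from one instance to many is a standard technique against preprocessing; see, for example, Chung et al. (2020).

### C.1 Counting output patterns

Take $\alpha=\alpha(\beta)/2$ in Lemma A.1. For large $N$,
$$q\le e^{-bK\log N},\qquad b=\alpha\gamma/2.$$
Append rows to $D$, which the encoders ignore, so that $M=\lceil AK\log N\rceil$. Set
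$$\eta_0=\min(b/16,c_0),\qquad\eta=\eta_0/A,\qquad n=\lfloor\eta N/16\rfloor,\qquad z=e^{-\eta K/32}.$$
Since $A\le cK$, choosing $c$ small ensures $\eta K\ge100$. We will use
$$\eta^2M\ge\eta_0\,\eta K\log N,\qquad2\eta M\le\tfrac b4K\log N.\tag{7}$$

Let $\mathcal F$ be the class of encoders in Theorem 4.2. Let $\Pi$ be the largest number of distinct sequences $(T(f(x_1)),\dots,T(f(x_n)))$ that $\mathcal F$ produces on any $n$ inputs. We claim that, for small $c$,
$$\log\Pi\le\tfrac b4nK\log N.\tag{8}$$

For circuits this follows from (2). For real-weight networks we use the layerwise argument of Bartlett, Maiorov and Meir (1998). By a standard consequence of Warren's theorem (1968), $k$ polynomials of degree at most $d$ in $W$ variables have at most $(8edk)^W$ sign patterns.

Fix the architecture and the inputs. Once the on/off states of earlier layers are fixed, the states in the next layer are determined by the signs of at most $nW$ polynomials of degree at most $L$ in the parameters. There are therefore at most $(8eLnW)^{WL}$ patterns of states. For each pattern, the sets $T(f(x_i))$ are determined by the signs of the $n(N+1)$ polynomials
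$$Kf_j(x_i)^2-\theta^2\|f(x_i)\|^2\quad\text{and}\quad\|f(x_i)\|^2,$$
which have degree at most $2L$. There are $N^{O(W+N)}$ architectures. Summing over the admissible $W$ and $L$ gives $\log\Pi=O((cNK/A+N)\log N)$, which proves (8).

### C.2 Almost all codes are regular

**Lemma C.1.** *Let $P$ be an orthogonal projection on $\mathbb R^N$ of rank at most $n$. Then $\Pr(\|Pu\|^2>\eta)\le2e^{-\eta K/16}$.*

*Proof.* The eigenvalues of the submatrix $P_{SS}$ lie in $[0,1]$, so
$$\mathbb E\big[e^{\|Ps\|^2/4}\mid S\big]=\det(I-P_{SS}/2)^{-1/2}\le\exp\Big(\tfrac12\sum_{j\in S}P_{jj}\Big).$$
Sampling with replacement can only increase the expectation of a convex function of this sum (Hoeffding, 1963). Using $e^{y/2}\le1+y$ on $[0,1]$, we obtain
$$\mathbb Ee^{\|Ps\|^2/4}\le(1+n/N)^K\le e^{\eta K/16}.$$
Thus $\Pr(\|Ps\|^2>\eta K/2)\le e^{-\eta K/16}$. Finally, $\Pr(\|s\|^2<K/2)\le e^{-K/16}$. ∎

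Call $D$ *typical* if $\Pr_s[\|Du\|^2>(1+\eta)M]\le e^{-\eta K}$. For each fixed $u$, the event in brackets has probability at most $e^{-\eta^2M/8}$ over $D$. By (7) and Markov's inequality, $D$ is typical with probability at least $1-e^{-\eta K}$.

Call $s$ *regular for $(D,P)$* if it is flat, $\|Pu\|^2\le\eta$, and $\|Du\|^2\le(1+\eta)M$. For typical $D$ and any projection $P$ of rank at most $n$,
$$\Pr_s[s\text{ is not regular}]\le2e^{-c_0K}+2e^{-\eta K/16}+e^{-\eta K}\le z.\tag{9}$$

### C.3 Proof of Theorem 4.2

Let $\mathcal B$ be the set of typical dictionaries for which some $f\in\mathcal F$ has $\operatorname{Acc}_\beta(f)\ge2z$. Draw independent codes $s_1,\dots,s_n$, and let $P_i$ project onto the span of $u_1,\dots,u_{i-1}$. Let $\mathcal E$ be the event that both of the following hold:

- Every $s_i$ is regular for $(D,P_i)$.
- There is a single $f\in\mathcal F$ such that $f(Ds_i)$ hits $S_i$ for every $i$.

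**Lower bound.** Fix $D\in\mathcal B$ and an encoder that witnesses this. By (9), whatever the earlier codes, the next code is both regular and decoded with cosine at least $\beta$ with probability at least $z$. Lemma A.1(2) therefore gives
$$\Pr(\mathcal E)\ge\Pr(\mathcal B)\,z^n.\tag{10}$$

**Upper bound.** Let $U=(u_1,\dots,u_n)$, $\Gamma=U^\top U$ and $Y=DU$. The event $\mathcal E$ depends only on $Y$ and the codes. On $\mathcal E$,
$$\det\Gamma=\prod_i(1-\|P_iu_i\|^2)\ge(1-\eta)^n,\qquad\|Y\|_F^2\le(1+\eta)Mn.$$

Given the codes, the rows of $Y$ are independent $\mathcal N(0,\Gamma)$ vectors. When $\Gamma$ is invertible, the density of $Y$ relative to a standard Gaussian matrix is
$$(\det\Gamma)^{-M/2}\exp\big((\|Y\|_F^2-\Xi)/2\big),\qquad\Xi=\operatorname{tr}(Y\Gamma^{-1}Y^\top).$$
Under the true law, $\Xi$ is $\chi^2_{Mn}$, so it falls below $(1-\eta)Mn$ with probability at most $e^{-\eta^2Mn/4}$. On the rest of $\mathcal E$, the density is at most
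$$(1-\eta)^{-Mn/2}e^{\eta Mn}\le e^{2\eta Mn}.$$

Now suppose that $Y$ is standard Gaussian and independent of the codes. Then the encoder inputs $\|s_i\|Y_i$ are independent of the supports. Given these inputs, $\mathcal F$ produces at most $\Pi$ sequences of sets. By Lemma A.1(3), each sequence yields $n$ hits with probability at most $q^n$. Changing measure and using (7) and (8), we find for large $N$ that
$$\Pr(\mathcal E)\le e^{-\eta^2Mn/4}+e^{2\eta Mn}\,\Pi\,q^n\le2e^{-2\eta Kn}.\tag{11}$$

Together, (10) and (11) give $\Pr(\mathcal B)\le2e^{-\eta K}$. Hence, with probability at least $1-3e^{-\eta K}$, every $f\in\mathcal F$ satisfies
$$\operatorname{Acc}_\beta(f)<2z\le e^{-\eta K/64}.$$
Taking $c\le\eta_0/64$ proves the first claim. A routed model succeeds only if one of its experts succeeds, so a union bound proves the second. ∎

**Notes:** Exponentially many experts do suffice for any constant saving $F$, once $M\ge CK\log N$. Draw $\lceil(2F)^K\log N\rceil$ independent uniform subsets of $[N]$, each of size $\lceil N/F\rceil$. For large $N$, each contains $S$ with probability at least $(2F)^{-K}$, so one of them does with probability at least $1-1/N$. Route to the first such subset. By symmetry, $S$ is uniform within it, and Appendix B supplies an expert of size $O(NK/F)$. For constant $A$, the order $K$ in the exponent of Theorem 4.2 therefore cannot be improved.
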